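# Segment-Orthogonal Factors and the Price of Short Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seasonal factors with disjoint supports are orthogonal on every segment of the year, which makes them suitable for regressing short time-series. A given catalog, however, only needs orthogonality on the $m$ segments on which its items were observed. We ask what fraction of the variance of the top $k$ principal components can always be kept by $k$ factors under this weaker demand. When the segments are intervals, the answer is $\Theta(m^{-1/2}+\ln(ek)/k)$ for all $k$ and $m$, and it is attained in randomized polynomial time. When they are arbitrary sets of weeks, the fraction is at least $1/(m+1)$, and it is $O(\ln^3 m/m)$ once $m\ge2$ and $k\ge m^{2\lceil\ln m\rceil}$. So for large $k$, gaps in the histories square the price of orthogonality, up to logarithms. For two factors and a partition of the year into $B$ blocks, with $B$ not a power of two, we find the exact fraction.

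## 1 Introduction

A seasonal basis is a small set of curves over the weeks of a year, shared by a group of items. The seasonality of one item is estimated by regressing its sales on these curves. Jha [1] observed that principal components serve this purpose badly when the item has a short history, because curves that are orthogonal over the year can be nearly parallel over the weeks that were observed. His remedy is to demand orthogonality on every segment, which forces the curves to have Disjoint Support (DS).

This demands more than the regression needs. If items are launched on $m$ dates, or more generally have $m$ distinct histories, then only $m$ segments matter. For a single launch date within the year the requirement is free, since a rotation of the principal components meets it. For all segments it is disjoint support. We study what happens in between:

> How much of the variance explained by PCA must be given up to make $k$ factors orthogonal on $m$ prescribed histories?

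The answer depends on whether the histories have gaps. Write $\rho_{\rm int}(k,m)$ for the worst-case fraction that can be kept when the histories are intervals. Write $\rho_{\rm all}(k,m)$ for the same fraction when they are arbitrary sets, as happens with stock-outs. We prove that, for all $k$ and $m$,

$$\rho_{\rm int}(k,m)=\Theta\left(\frac1{\sqrt m}+\frac{\ln(ek)}{k}\right).$$

The second term is the order of what a DS-basis guarantees. So the weaker requirement improves on that guarantee by more than a constant factor exactly when $m\ll(k/\ln k)^2$. For arbitrary histories we prove

$$\frac1{m+1}\le\rho_{\rm all}(k,m)\le \frac{C\ln^3m}{m},$$

where the upper bound needs $m\ge 2$ and $k\ge m^{2\lceil\ln m\rceil}$. For each fixed $\varepsilon>0$, an upper bound $O(m^{-1+\varepsilon})$ already holds for $k$ polynomial in $m$.

The two cases differ even more if extra factors are allowed. With intervals, $(2m+1)k$ factors always recover all of the PCA variance. With arbitrary histories and suitably large $k$, recovering half of it can take $2^{\Omega(m^{1/3})}k$ factors.

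The natural greedy method only guarantees a fraction of order $1/m$. Our algorithm for intervals first computes the best components that live inside single blocks of the year. If these explain little, it removes them, which makes every later greedy step cheap. Our hard instances are tensor powers of a random sign matrix. The first power matches the algorithm, and the higher powers show that for arbitrary histories the greedy method is nearly optimal.

Sect. 2 reviews earlier work and sets up the problem. Sect. 3 gives the algorithms, and Sect. 4 gives the hard instances and the main theorems. Since small $k$ is the common case in practice, Sect. 5 works out the constant for two factors. All our results are worst-case statements, and we report no experiments.

## 2 Background and Related Work

**Related Work** Factors with disjoint supports have been studied for sparse PCA [2, 3] and for seasonality [1]. These papers concern the cost of computing such factors. Jha gives an exact algorithm for constant rank and constant $k$, NP-hardness for $k\ge3$, and a $1/k$ approximation.

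Factors that are orthogonal on each block of a partition are an established model in psychometrics. Timmerman and Kiers [4] call it SCA-IND and place it in a hierarchy below SCA-P, which is PCA of the pooled data. Multi-context PCA [5] also looks for components that are uncorrelated in every group. For two blocks nothing is lost, by the simultaneous diagonalization behind the generalized SVD [6]. We know of no earlier worst-case comparison with PCA in terms of the number of blocks. Our result for partitions determines the order of the worst ratio between the fits of SCA-IND and SCA-P.

The closest general bound comes from quantum error correction. Knill, Laflamme and Viola [7, Theorem 3] greedily construct vectors that are mutually orthogonal with respect to a list of operators. Our bound $1/(m+1)$ is their argument combined with the Courant–Fischer theorem. We also borrow the standard rounding by the largest of $k$ random projections (see, e.g., [8]) and a deviation inequality for random matrices [9]. Sect. 5 uses Helstrom's two-outcome measurement [10] and Reinhardt's extremal polygons [11]. The new contributions are the $m^{-1/2}$ algorithm and the hard instances for both kinds of history.

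**Notation** We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For $S\subseteq[p]$, $E_S$ is the diagonal matrix that keeps the coordinates in $S$ and zeroes the rest. The letters $c,C,K$ denote positive absolute constants.

**Regression on a Short History** A *basis* is a matrix $H$ with orthonormal rows $h_1,h_2,\dots\in\mathbb R^p$. An item observed on the weeks $S$ has normal matrix $HE_SH^T$. When this matrix is diagonal, each coefficient is estimated independently of the others. As with a DS-basis, a factor may vanish on $S$, and then it plays no part in that regression.

For a family $\mathcal S$ of subsets of $[p]$, we call $H$ *$\mathcal S$-orthogonal* if $HE_SH^T$ is diagonal for every $S\in\mathcal S$. A DS-basis is $\mathcal S$-orthogonal for every $\mathcal S$.

**Problem Statement** Let $Y$ be a nonzero $n\times p$ sales matrix. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Y^TY$, with $\lambda_i=0$ for $i>p$. The *value* of a basis is the variance it explains,

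$$\|YH^T\|_F^2=\|Y\|_F^2-\min_W\|Y-WH\|_F^2 .$$

PCA with $k$ components has value $P_k=\lambda_1+\dots+\lambda_k$. Let $\mathrm{opt}_k(Y,\mathcal S)$ be the largest value of an $\mathcal S$-orthogonal basis with at most $k$ rows. We study the infimum of $\mathrm{opt}_k(Y,\mathcal S)/P_k$ over all $n,p,Y$ and three classes of $\mathcal S$:

- $\rho_{\rm part}(k,B)$, where $\mathcal S$ is a partition of $[p]$ into at most $B$ blocks;
- $\rho_{\rm int}(k,m)$, where $\mathcal S$ has at most $m$ intervals;
- $\rho_{\rm all}(k,m)$, where $\mathcal S$ has at most $m$ arbitrary sets.

Orthogonality on disjoint sets implies orthogonality on their union, and $m$ intervals cut $[p]$ into at most $2m+1$ blocks. Conversely, reordering the weeks turns the blocks of a partition into intervals. Hence

$$\rho_{\rm part}(k,2m+1)\le\rho_{\rm int}(k,m)\le\rho_{\rm part}(k,m).\tag{1}$$

Items that stay on sale after launch give nested intervals. Orthogonality on these is the same as orthogonality on the blocks between consecutive launch dates.

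Throughout, $A$ denotes the truncation of $Y^TY$ to its top $k$ eigenvalues. Thus $0\preceq A\preceq Y^TY$, $\operatorname{rank}A\le k$ and $Tr(A)=P_k$. The value of any basis is at least $\sum_jh_j^TAh_j$.

## 3 Computing a Segment-Orthogonal Basis

We begin with partitions, which cover intervals by (1), and then turn to arbitrary histories. Running times are in terms of exact eigenvector computations.

### 3.1 Histories Without Gaps

Let $E_1,\dots,E_B$ be the matrices $E_S$ of the blocks. We may assume $k<p$, since otherwise $H=I$ explains everything.

> **Algorithm 1: Computing a basis orthogonal on each block**
>
> **Input:** $Y$, blocks $E_1,\dots,E_B$, number of factors $k$
>
> 1. Set $\bar A\leftarrow\sum_bE_bAE_b$. Compute orthonormal eigenvectors $v_1,\dots,v_p$ of $\bar A$, each supported in one block, with eigenvalues $\mu_1\ge\dots\ge\mu_p$.
> 2. Let $H_{\rm loc}$ have rows $v_1,\dots,v_k$, and set $U_0\leftarrow\operatorname{span}(v_1,\dots,v_k)$.
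> 3. For $j=1,\dots,k$, as long as $U_{j-1}\ne\mathbb R^p$:
>    - let $h_j$ be a unit vector in $U_{j-1}^\perp$ that maximizes $h^TAh$;
>    - set $U_j\leftarrow U_{j-1}+\operatorname{span}(E_1h_j,\dots,E_Bh_j)$.
> 4. Let $H_{\rm glob}$ have rows $h_j$. **Return** the better of $H_{\rm loc}$ and $H_{\rm glob}$.

**Theorem 1 (Orthogonality on $B$ blocks costs $O(\sqrt B)$).** *For every $Y$ and every partition $\mathcal S$ into $B$ blocks, Algorithm 1 returns an $\mathcal S$-orthogonal basis with at most $k$ rows and value at least $P_k/(1+\sqrt{2B})$.*

*Proof.* Each $v_i$ lies in one block, so $H_{\rm loc}$ is $\mathcal S$-orthogonal. For any vector $e$ supported in one block, $e^TAe=e^T\bar Ae$. The value of $H_{\rm loc}$ is therefore at least

$$\Lambda=\mu_1+\dots+\mu_k .$$

If $B=1$ then $\Lambda=P_k$, so assume $B\ge2$.

For $i<j$, the vector $h_j$ is orthogonal to every $E_bh_i$, and hence also to their sum $h_i$. So $H_{\rm glob}$ is an $\mathcal S$-orthogonal basis.

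Each $U_j$ is spanned by vectors supported in single blocks. It is thus invariant under every $E_b$, and so is $U_j^\perp$. In particular $E_bh_j\in U_{j-1}^\perp$. Therefore $U_j$ is obtained from $U_{j-1}$ by adding at most $B$ orthonormal vectors $e=E_bh_j/\|E_bh_j\|$, all orthogonal to $U_{j-1}$. Each of them lies in one block and is orthogonal to $U_0$, so

$$e^TAe=e^T\bar Ae\le\mu_{k+1}\le\Lambda/k .$$

Let $Q_j$ be the orthogonal projector onto $U_j^\perp$, and put $\tau_j=Tr(Q_jAQ_j)$. Then $\tau_0=P_k-\Lambda$, and each step lowers the trace by at most $B\Lambda/k$. So

$$\tau_j\ge P_k-\Lambda-jB\Lambda/k .$$

The matrix $Q_{j-1}AQ_{j-1}$ is positive semidefinite with rank at most $k$, which gives $h_j^TAh_j\ge\tau_{j-1}/k$. If the loop stops early, the last trace is zero, and the displayed lower bound is nonpositive from then on. In either case the value of $H_{\rm glob}$ is at least

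$$\frac1k\sum_{j=0}^{k-1}\Big(P_k-\Lambda-\frac jkB\Lambda\Big)_+\ \ge\ \int_0^1(P_k-\Lambda-xB\Lambda)_+\,dx .$$

Put $\alpha=1/(1+\sqrt{2B})$. If $\Lambda\ge\alpha P_k$, then $H_{\rm loc}$ suffices. Otherwise the integrand is at least $\alpha P_k(\sqrt{2B}-xB)$. Integrating this over $[0,\sqrt{2/B}]\subseteq[0,1]$ gives exactly $\alpha P_k$. ∎

When there are very many blocks, a DS-basis gives a better guarantee. Let $\gamma_k=\frac1k\mathbb E\max_{j\le k}g_j^2$ for independent standard Gaussians $g_j$. The standard estimate for Gaussian maxima gives $\gamma_k\ge c\ln(ek)/k$.

**Lemma 1 (Random rounding to a DS-basis).** *In randomized polynomial time one can compute a DS-basis with at most $k$ rows and expected value at least $\gamma_kP_k$.*

*Proof.* Write $A=Z^TZ$, where $Z$ is $k\times p$ with columns $z_t$. Let $w_1,\dots,w_k$ be a uniformly random orthonormal basis of $\mathbb R^k$, and assign week $t$ to an index $j$ that maximizes $|w_j^Tz_t|$. Let $x_j\in\mathbb R^p$ equal $w_j^Tz_t$ on the weeks $t$ assigned to $j$, and zero elsewhere.

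Then $w_j^TZx_j=\|x_j\|^2$. So for $x_j\ne0$, the unit vector $h_j=x_j/\|x_j\|$ satisfies $\|Zh_j\|^2\ge\|x_j\|^2$. These vectors form a DS-basis of value at least $\sum_t\max_j(w_j^Tz_t)^2$.

The vector $(w_j^Tz_t)_j$ is distributed as $\|z_t\|\,g/\|g\|$. The length and direction of $g$ are independent, so the expectation of the sum is $\gamma_k\sum_t\|z_t\|^2=\gamma_kP_k$. ∎

### 3.2 Arbitrary Histories

A family of $m$ arbitrary sets can cut the year into $2^m$ blocks, so Theorem 1 gives little. The greedy construction of [7] still applies.

**Lemma 2 (Greedy basis).** *For any $m$ sets, one can compute in polynomial time an $\mathcal S$-orthogonal basis with at most $k$ rows and value at least $P_k/(m+1)$.*

*Proof.* For $j=1,\dots,k$, let $h_j$ maximize $\|Yh\|^2$ over unit vectors orthogonal to $h_i$ and $E_Sh_i$ for all $i<j$ and $S\in\mathcal S$. These are at most $(m+1)(j-1)$ linear constraints. By Courant–Fischer, $\|Yh_j\|^2\ge\lambda_{(m+1)(j-1)+1}$. If no unit vector is available, this eigenvalue and all later ones are zero, and we stop.

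The eigenvalue $\lambda_{(m+1)(j-1)+1}$ is at least the average of the $m+1$ consecutive eigenvalues that start with it. Summing over $j$ gives a value of at least $P_{(m+1)k}/(m+1)\ge P_k/(m+1)$. ∎

## 4 The Price of Orthogonality

We now show that Algorithm 1 and Lemma 1 together are optimal up to a constant, and that for large $k$ Lemma 2 is optimal up to logarithms. On random data a factor has two options. It can concentrate on a few blocks, and then it explains little. Or it can spread over many blocks, and then its restrictions use up many orthogonal directions. A tensor power repeats this choice once for each of several partitions.

### 4.1 Hard Instances

Fix positive integers $B,r,\ell$. Put $N=Br$, and split $[N]$ into $B$ blocks of size $r$. For a vector or matrix $X$ with $N$ rows, $X_b$ denotes the rows in block $b$.

We use the following result of Liaw, Mehrabian, Plan and Vershynin [9, Theorem 1.1]. Let $R$ be an $\ell\times N$ matrix with independent isotropic rows of sub-gaussian norm at most $\sigma$, and let $T\subset\mathbb R^N$ be bounded. Then, for a standard Gaussian vector $g$,

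$$\mathbb E\sup_{u\in T}\Big|\,\|Ru\|-\sqrt\ell\,\|u\|\,\Big|\le C\sigma^2\,\mathbb E\sup_{u\in T}|g^Tu| .\tag{2}$$

**Lemma 3 (A sign matrix).** *There is an absolute constant $K\ge1$ with the following property. For all $B,r,\ell$ there is an $\ell\times N$ matrix $G$ with entries $\pm\ell^{-1/2}$ such that, for every $q$ and every $N\times q$ matrix $X$,*

$$\|GX\|_F\le\|X\|_F+\beta\sum_{b=1}^B\|X_b\|_F,\qquad\text{where }\ \beta=K\sqrt{\frac{r+\ln B}{\ell}} .\tag{3}$$

*Proof.* First let $q=1$. Apply (2) to a matrix $R$ of independent random signs, for which $\sigma$ is an absolute constant, and to $T=\{u:\sum_b\|u_b\|\le1\}$. By Gaussian concentration,

$$\mathbb E\sup_{u\in T}|g^Tu|=\mathbb E\max_b\|g_b\|\le\sqrt r+\sqrt{2\ln B}\le\sqrt{3(r+\ln B)} .$$

Choose a realization of $R$ for which the supremum on the left of (2) is at most its mean, and put $G=R/\sqrt\ell$. Homogeneity gives (3) for vectors.

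To pass to matrices, we dualize. Let $G^{(b)}$ denote the columns of $G$ in block $b$. Take a unit vector $w\in\mathbb R^\ell$ and put $v=G^Tw$. Define $u$ by $u_b=(1-\beta/\|v_b\|)_+v_b$, with $u_b=0$ if $v_b=0$. Then $\|u_b\|=(\|v_b\|-\beta)_+$, and

$$\|u\|^2+\beta\sum_b\|u_b\|=v^Tu=w^TGu\le\|u\|+\beta\sum_b\|u_b\| .$$

So $\|u\|\le1$. With $\varphi(y)=(\sqrt y-\beta)_+^2$, this says

$$\sum_b\varphi\big(\|G^{(b)T}w\|^2\big)\le1\qquad\text{for every unit vector }w.\tag{4}$$

The function $\varphi$ is convex on $[0,\infty)$, since its derivative $(1-\beta/\sqrt y)_+$ is nondecreasing.

Now let $W$ be an $\ell\times q$ matrix with $\|W\|_F=1$, and put $a_b=\|G^{(b)T}W\|_F$. The vector $(a_b^2)_b$ is a convex combination of the vectors $(\|G^{(b)T}w\|^2)_b$, where $w$ ranges over the normalized nonzero columns of $W$. By (4) and convexity, $\sum_b(a_b-\beta)_+^2\le1$. Hence

$$Tr(W^TGX)\le\sum_ba_b\|X_b\|_F\le\sum_b(a_b-\beta)_+\|X_b\|_F+\beta\sum_b\|X_b\|_F\le\|X\|_F+\beta\sum_b\|X_b\|_F .$$

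Maximizing over $W$ proves (3). ∎

For an integer $L\ge1$, index the weeks by $t=(t_1,\dots,t_L)\in[N]^L$ and set

$$Y=G^{\otimes L},\qquad \mathcal S=\{S_{d,b}: d\in[L],\,b\in[B]\},\qquad S_{d,b}=\{t:\ t_d\text{ lies in block }b\}.\tag{5}$$

So $\mathcal S$ consists of $L$ partitions with $B$ blocks each. The matrix $Y$ has $\ell^L$ rows and $N^L$ columns of unit length. Thus $P_k=\|Y\|_F^2=N^L$ whenever $k\ge\ell^L$.

**Lemma 4 (Removing one tensor factor at a time).** *For the instance (5), every $\mathcal S$-orthogonal basis $H$ with $s$ rows satisfies*

$$\|YH^T\|_F\le\sqrt s+L\beta N^{L/2}.$$

*Proof.* For $0\le d\le L$, let $M_d=I_N^{\otimes d}\otimes G^{\otimes(L-d)}$ and $F_d=\|M_dH^T\|_F$. Then $F_0=\|YH^T\|_F$ and $F_L=\sqrt s$. Also $\|M_d\|_F^2=N^L$ for every $d$, because $\|G\|_F^2=N$. It suffices to prove

$$F_{d-1}\le F_d+\beta N^{L/2}\qquad(1\le d\le L).\tag{6}$$

Fix $d$ and write $E_b=E_{S_{d,b}}$. Arrange the entries of $M_dh_j$ as a matrix $X$ whose $N$ rows are indexed by the $d$-th tensor coordinate. Then $GX$ is a rearrangement of $M_{d-1}h_j$. Since $M_d$ acts as the identity on the $d$-th coordinate, $\|X_b\|_F=\|M_dE_bh_j\|$. Lemma 3 gives

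$$\|M_{d-1}h_j\|\le\|M_dh_j\|+\beta\delta_j,\qquad\text{where }\ \delta_j=\sum_b\|M_dE_bh_j\| .\tag{7}$$

For each $b$ with $E_bh_j\ne0$, let $e_{j,b}=E_bh_j/\|E_bh_j\|$. Since $\sum_b\|E_bh_j\|^2=1$, Cauchy–Schwarz gives

$$\delta_j^2\le\sum_b\|M_de_{j,b}\|^2 .$$

The vectors $e_{j,b}$, taken over all $j$ and $b$, are orthonormal. Those with different $b$ have disjoint supports, and those with the same $b$ are orthogonal because $H$ is $\mathcal S$-orthogonal. By Bessel's inequality,

$$\sum_j\delta_j^2\le\sum_{j,b}\|M_de_{j,b}\|^2\le\|M_d\|_F^2=N^L .\tag{8}$$

Taking the $\ell_2$ norm over $j$ in (7), and using (8), proves (6). ∎

**Theorem 2 (Hard instances with $L$ partitions).** *For all positive integers $k,B,L$, there are a matrix $Y$ of rank at most $k$ and a family $\mathcal S$ made of $L$ partitions with $B$ blocks each, such that*

$$\frac{\mathrm{opt}_k(Y,\mathcal S)}{P_k}\le CL^2\left(B^{-L/(L+1)}+\frac{\ln(eB)}{k^{1/L}}\right).$$

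*Proof.* Put $x=k^{1/L}$. In (5), take $\ell=\lfloor x\rfloor\ge x/2$ and $r=\lceil xB^{-L/(L+1)}\rceil$. Then $\ell^L\le k$, so $P_k=N^L$. Since $N\ge xB^{1/(L+1)}$, we have $k/N^L\le B^{-L/(L+1)}$. Moreover,

$$\beta^2=K^2\,\frac{r+\ln B}{\ell}\le2K^2\left(B^{-L/(L+1)}+\frac{\ln(eB)}x\right).$$

By Lemma 4, the ratio is at most $2k/N^L+2L^2\beta^2$, and the theorem follows. ∎

**Robustness.** These instances do not depend on short blocks, uncentered rows or exact orthogonality.

For the first two points, let $a\in\mathbb R^q$, $q\ge2$, be a unit vector with zero sum. Replace $Y$ by $Y\otimes a^T$ and each $S$ by $S\times[q]$. The proof of Lemma 4 goes through with $M_d\otimes a^T$ in place of $M_d$, now with $F_L\le\sqrt s$. The histories become as long as we like, and every row is centered on each of them.

For the third point, let the rows of $H$ be orthonormal. Suppose only that on each $S\in\mathcal S$, their normalized nonzero restrictions have a Gram matrix with largest eigenvalue at most $\kappa\ge1$. Then $\sum_{j,b}e_{j,b}e_{j,b}^T\preceq\kappa I$, so (8) weakens by a factor $\kappa$. The bound of Theorem 2 therefore grows by at most a factor $\kappa$.

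### 4.2 Intervals Versus Arbitrary Histories

**Theorem 3 (The price for intervals).** *For all $k,m\ge1$,*

$$\max\left\{\frac1{1+\sqrt{4m+2}},\ \gamma_k\right\}\le\rho_{\rm int}(k,m)\le\rho_{\rm part}(k,m)\le C\left(\frac1{\sqrt m}+\frac{\ln(ek)}k\right).$$

*Hence both fractions are $\Theta(m^{-1/2}+\ln(ek)/k)$.*

*Proof.* The lower bound follows from (1), Theorem 1 and Lemma 1. For the upper bound, apply Theorem 2 with $L=1$ and $B=\min(m,k^2)$. Then $B^{-1/2}\le m^{-1/2}+1/k$ and $\ln(eB)\le2\ln(ek)$. ∎

Taking $m=k^2$ shows that the fraction guaranteed by a DS-basis is $\Theta(\ln(ek)/k)$. Once $m\ge(k/\ln(ek))^2$, insisting on disjoint supports therefore costs only a constant factor in the worst-case guarantee.

**Theorem 4 (The price for arbitrary histories).** *For all $k,m\ge1$, we have $\rho_{\rm all}(k,m)\ge1/(m+1)$. If $L$ is an integer with $1\le L\le m$ and $k\ge m^{2L}$, then*

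$$\rho_{\rm all}(k,m)\le CL^3m^{-L/(L+1)} .$$

*In particular, $\rho_{\rm all}(k,m)=O(\ln^3m/m)$ for $m\ge2$ and $k\ge m^{2\lceil\ln m\rceil}$.*

*Proof.* The lower bound is Lemma 2. For the upper bound, apply Theorem 2 with $B=\lfloor m/L\rfloor\ge m/(2L)$, which uses at most $m$ sets. We have

$$B^{-L/(L+1)}\le2L\,m^{-L/(L+1)},\qquad \frac{\ln(eB)}{k^{1/L}}\le\frac{\ln(em)}{m^2}\le\frac1m .$$

For the last claim, take $L=\lceil\ln m\rceil$, so that $m^{1/(L+1)}\le e$. ∎

Already $L=2$ gives $O(m^{-2/3})$ for $k\ge m^4$. For large $m$, two overlapping partitions can thus cost more than any family of intervals of the same size.

One might hope to recover the lost variance by using more factors than PCA does. This works for intervals, but it can be very expensive for histories with gaps.

**Theorem 5 (Extra factors).**

1. *For any $Y$, any $k$ and any $m$ intervals, some $\mathcal S$-orthogonal basis with at most $(2m+1)k$ rows has value at least $P_k$.*
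2. *For every $0<\varepsilon<1$ and integer $L\ge1$, there are an integer $k$, a matrix $Y$ of rank at most $k$, and a family of $m=O(L^3/\varepsilon)$ sets with the following property. Every $\mathcal S$-orthogonal basis of value at least $\varepsilon P_k$ has at least $\varepsilon2^{L-2}k$ rows.*

*Proof.* For part 1, cut $[p]$ into $B\le2m+1$ blocks as in (1). The matrix $\bar A$ of Algorithm 1 has rank at most $Bk$ and trace $P_k$. Take as rows all the $v_i$ with $\mu_i>0$. The value is at least $\sum_i\mu_i=P_k$.

For part 2, let $B$ be the least even integer with $B\ge16K^2L^2/\varepsilon$. In (5), take $r=\lceil\ln(eB)\rceil$ and $\ell=Br/2$, and put $k=\ell^L$. Then $m=LB$ and $P_k=N^L=2^Lk$. Also $\beta^2\le4K^2/B$, so $L\beta\le\sqrt\varepsilon/2$.

By Lemma 4, a basis with $s$ rows and value at least $\varepsilon N^L$ satisfies $\sqrt s\ge\frac12\sqrt\varepsilon\,N^{L/2}$. That is, $s\ge\varepsilon2^{L-2}k$. ∎

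We do not know whether the logarithms in Theorem 4 are needed. We also do not know whether the exponent $L/(L+1)$ in Theorem 2 is optimal for $L\ge2$ partitions. For $L=1$ it is, by Theorem 1.

## 5 Exact Evaluation for Two Factors

For small $k$, the constants matter more than the exponents. With two factors, the problem turns into Reinhardt's question of how long the perimeter of a convex polygon of given diameter can be [11]. The proof below adapts his bound and his extremal examples.

**Theorem 6 (The price for two factors).** *For every $B\ge1$,*

$$\rho_{\rm part}(2,B)\ge\frac12+\frac1{2B\sin(\pi/2B)},$$

*and equality holds if $B$ is not a power of two.*

*Proof.* **Lower bound.** Write $A=Z^TZ$, where $Z$ is $2\times p$. For each block, write

$$ZE_bZ^T=\frac{t_b}2I+\frac{s_b}2\begin{pmatrix}\cos\phi_b&\sin\phi_b\\ \sin\phi_b&-\cos\phi_b\end{pmatrix},\qquad0\le s_b\le t_b .$$

Then $\sum_bt_b=P_2$. For an angle $\psi$, put $w_1=(\cos\frac\psi2,\sin\frac\psi2)$ and $w_2=(-\sin\frac\psi2,\cos\frac\psi2)$.

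Fix a block $b$ and let $c_j=E_bZ^Tw_j$. Then

$$\|c_1\|^2+\|c_2\|^2=t_b,\qquad 2c_1^Tc_2=s_b\sin(\phi_b-\psi).$$

Following [10], let $Q$ project onto the positive eigenspace of $c_1c_1^T-c_2c_2^T$. The positive part of this matrix has trace

$$\tfrac12\Big(\|c_1\|^2-\|c_2\|^2+\sqrt{t_b^2-4(c_1^Tc_2)^2}\Big).$$

On block $b$, define $x_1=Qc_1$ and $x_2=(I-Q)c_2$. These two pieces are orthogonal, and their squared norms add up to

$$\|c_2\|^2+Tr\big(Q(c_1c_1^T-c_2c_2^T)\big)=\frac{t_b+\sqrt{t_b^2-4(c_1^Tc_2)^2}}2\ge\frac{t_b}2\big(1+|\cos(\psi-\phi_b)|\big).$$

Doing this on every block defines $x_1,x_2\in\mathbb R^p$ with $w_j^TZx_j=\|x_j\|^2$. As in Lemma 1, normalizing the nonzero $x_j$ gives an $\mathcal S$-orthogonal basis of value at least

$$\|x_1\|^2+\|x_2\|^2\ge\frac{P_2+f(\psi)}2,\qquad\text{where }\ f(\psi)=\sum_bt_b|\cos(\psi-\phi_b)| .$$

Let $f^*=\max f$. The function $f$ has period $\pi$, and its integral over a period is $2P_2$. The zeros of the $B$ cosines cut a period into at most $B$ arcs. On each arc, $f$ agrees with a sinusoid $\sum_b\pm t_b\cos(\psi-\phi_b)$. This sinusoid is bounded by $f$ everywhere, so its amplitude is at most $f^*$. Its integral over an arc of length $a\le\pi$ is therefore at most $2f^*\sin(a/2)$. Concavity of the sine gives

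$$2P_2\le2f^*B\sin(\pi/2B).$$

Choosing $\psi$ with $f(\psi)=f^*$ proves the lower bound.

**Equality.** Let $B=qs$ with $q\ge3$ odd, and let $\zeta=e^{i\pi/B}$. Consider the $B$ complex numbers

$$\zeta^{a+2sj},\qquad0\le a<s,\quad0\le j<q .$$

They sum to zero, because $\zeta^{2s}$ is a primitive $q$-th root of unity. Since $q$ is odd, the exponents are distinct modulo $B$. So up to signs, the numbers are $1,\zeta,\dots,\zeta^{B-1}$.

For each such number $e^{i\phi}$, give $Y$ the column $(\cos\frac\phi2,\sin\frac\phi2)^T$, and make that column a block by itself. Then $P_2=B$, and an $\mathcal S$-orthogonal basis is a DS-basis.

For a set $T$ of columns, let $\sigma_T$ be the sum of the corresponding complex numbers. A unit vector supported in $T$ explains at most $(|T|+|\sigma_T|)/2$, which is the top eigenvalue of $YE_TY^T$. Since $\sigma_{T^c}=-\sigma_T$, two rows supported in $T$ and $T^c$ explain at most

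$$\frac{B+|\sigma_T|+|\sigma_{T^c}|}2=\frac{B+|\sigma_T-\sigma_{T^c}|}2 .$$

Here $\sigma_T-\sigma_{T^c}$ is a signed sum of $1,\zeta,\dots,\zeta^{B-1}$. The largest modulus of such a sum is attained by $B$ consecutive $2B$-th roots of unity, and equals

$$|1+\zeta+\dots+\zeta^{B-1}|=\frac1{\sin(\pi/2B)} .$$

Dividing by $P_2=B$ gives the matching upper bound. ∎

With two factors, two blocks cost nothing and three blocks leave a worst-case fraction of exactly $5/6$. Twelve monthly blocks leave about $0.8192$. This is already close to the limit $\frac12+\frac1\pi\approx0.8183$, which equals the guarantee $\gamma_2$ of a DS-basis.
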